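# Sharp Efficiency Guarantees for Pseudo-Likelihood Estimation of Short-term and Long-term Hazard Ratios and Related Transformation Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Outside the Cox model, one must usually choose between nonparametric maximum likelihood, which is efficient, and simpler estimators that remove the baseline by a forward recursion. We determine how much efficiency the simpler estimators can lose. We consider transformation models whose reciprocal hazard factor is nondecreasing and concave in the baseline, with slope at most $r$. They include the Yang–Prentice model, the proportional odds model ($r=1$), and the univariate gamma and inverse Gaussian frailty models. Covariates are bounded and time-independent, censoring is conditionally independent, and follow-up is finite. Under standard regularity conditions, the Chen–Jin–Ying estimator has asymptotic efficiency at least $1-(1+1/r)^{-2}$. The pseudo-partial likelihood estimator of the regression parameters has efficiency at least $1-\{2(1+1/r)^2-1\}^{-2}$. Under proportional odds these bounds are $3/4$ and $48/49$, whatever the covariate effects, the covariate distribution and the censoring distribution. Neither constant can be improved over the class. One further backward and forward recursion raises $48/49$ to $9408/9409$. By contrast, the original pseudo score estimator of Yang and Prentice can have efficiency arbitrarily close to zero.

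## 1. Introduction

In the model of Cox (1972), the partial likelihood removes the baseline hazard without losing information. This convenience disappears when hazards are allowed to converge or cross. A leading example is the model of Yang and Prentice (2005), in which the hazard given covariates $X$ is

$$
\lambda(t\mid X)=\frac{R'(t)}{e^{-\beta^TX}+e^{-\gamma^TX}R(t)}. \tag{1}
$$

Here $R$ is the unspecified baseline odds of failure, and $e^{\beta}$ and $e^{\gamma}$ are the short-term and long-term hazard ratios. Setting $\beta=\gamma$ gives proportional hazards, and setting $\gamma=0$ gives proportional odds.

Two approaches to such models have developed side by side. The first maximizes the likelihood over the regression parameters and all jumps of the baseline. The resulting nonparametric maximum likelihood estimator (NPMLE) is efficient under proportional odds (Murphy, Rossini and van der Vaart, 1997), in frailty and transformation models (Kosorok, Lee and Fine, 2004; Zeng and Lin, 2006), and in model (1) (Diao, Zeng and Yang, 2012).

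The second approach computes the baseline in one pass through the failure times and solves a finite-dimensional equation. It includes the martingale equations of Chen, Jin and Ying (2002) and the pseudo score of Yang and Prentice (2005). It also includes the modified, or pseudo-partial, likelihood of Bagdonavičius and Nikulin (1999) and Zucker (2005).

The case for the first approach rests on what the second loses. Diao et al. (2012) were motivated by the possible inefficiency of the pseudo score, and they observed ratios of mean squared errors between 0.97 and 1.39 in simulations. The closest theoretical work is that of Dabrowska (2006, 2007). She derived the asymptotic variances of a class of recursive estimators and characterized the efficient member by a Fredholm equation. These quantities depend on the parameter and on the joint law of covariates and censoring. When covariates have no effect, the comparison reduces to that of weighted log-rank tests (Harrington and Fleming, 1982). We know of no earlier bound that holds for all effects and all designs.

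We prove such bounds here, in the spirit of the bound of Hodges and Lehmann (1956) for the Wilcoxon test. They require time-independent covariates, the usual regularity conditions, and a shape condition that model (1) always satisfies. In model (1) they depend only on the smallest long-term hazard ratio. If no long-term hazard ratio is below one, the pseudo-partial likelihood estimator is at least $48/49$ efficient for every linear combination of $\beta$ and $\gamma$. We also confirm that the original pseudo score is inefficient, and show that it has no positive guarantee. Thus the choice of recursion matters much more than the choice between a good recursion and the NPMLE.

Section 2 defines the models and estimators. Section 3 states the results, Section 4 evaluates the bounds, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Models and Inference

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$ for a failure time $T$ and a censoring time $C$. Follow-up ends at $\tau$. Write $N(t)=\Delta I(Y\le t)$. The conditional cumulative hazard is

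$$
\Lambda(t\mid X)=\int_0^t\alpha\{X,\theta,R(s)\}\,dR(s), \tag{2}
$$

where $\alpha(x,\theta,u)>0$ is known, $\theta\in\mathbb R^d$, and $R$ is an unknown increasing function. Put

$$
\dot\ell=\partial_\theta\log\alpha,\qquad \ell'=\partial_u\log\alpha,\qquad b=\partial_u(1/\alpha)=-\ell'/\alpha .
$$

Our shape condition is that $b$ is nonincreasing in $u$ and takes values in $[0,r]$. Table 1 lists models that satisfy it. A frailty variance or transformation parameter may be known, or it may be a component of $\theta$.

**Table 1.** Examples, with $a=e^{-\beta^Tx}$.

| Model | $1/\alpha$ | $r$ |
|---|---|---|
| Short-term and long-term hazard ratios | $a+e^{-\gamma^Tx}u$ | $\operatorname{ess\,sup}e^{-\gamma^TX}$ |
| Proportional odds | $a+u$ | $1$ |
| Logarithmic transformation (gamma frailty, variance $v$) | $a+vu$ | $v$ |
| Inverse Gaussian frailty, variance $v$ | $a(1+2vu/a)^{1/2}$ | $v$ |
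| Box–Cox transformation, power $0\le p<1$ | $a(1+u/a)^{1-p}$ | $1-p$ |

A subscript $i$ will mean evaluation at $\{X_i,\theta,R(t-)\}$. Define $dM_i(t;\theta,R)=dN_i(t)-I(Y_i\ge t)\alpha_i\,dR(t)$. Each estimator below uses a positive scalar weight $w$ and a vector weight $f$, and solves

$$
\sum_{i=1}^n w_i\,dM_i(t;\theta,R)=0\quad(0\le t\le\tau), \tag{3}
$$

$$
\sum_{i=1}^n\int_0^\tau f_i\,dM_i(t;\theta,R)=0. \tag{4}
$$

For fixed $\theta$, equation (3) gives each jump of $R$ explicitly in terms of the earlier ones. Call the solution $\widehat R_\theta$. Substituting it in (4) leaves $d$ equations for $\theta$.

*The pseudo score estimator* takes $w=1/\alpha$ and $f=\dot\ell$. In model (1) this is the proposal of Yang and Prentice (2005), written with left limits. The other three estimators take $w=1$.

*The moment estimator* takes $f=\dot\ell+b\,\partial_\theta\int_0^u\alpha(x,\theta,v)\,dv$. In a linear transformation model, where $\Lambda(t\mid X)$ is a known function of $e^{\theta^TX}R(t)$, this simplifies to $f=x$. It is then the estimator of Chen, Jin and Ying (2002) in recursive form.

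*The pseudo-partial likelihood (PPL) estimator* is a stationary point of

$$
\prod_{i:\Delta_i=1}\frac{\alpha\{X_i,\theta,\widehat R_\theta(Y_i-)\}}{\sum_{l:Y_l\ge Y_i}\alpha\{X_l,\theta,\widehat R_\theta(Y_i-)\}} .
$$

Its equation is (4) with $f=\dot\ell+\ell'G$ and $G(t)=\partial_\theta\widehat R_\theta(t-)$.

*The $j$-pass estimator* refines this $G$. Let bars and "cov" denote risk-set means and covariances with weights $I(Y_i\ge t)\alpha_i$, and let $m_n(t)=n^{-1}\sum_iI(Y_i\ge t)\alpha_i$. Evaluate all of these at the PPL estimate $(\widehat\theta,\widehat R)$. Given $G$, compute $g$ backward in time and then $G^+$ forward in time:

$$
m_n(t)g(t)=-\int_{(t,\tau]}\{\operatorname{cov}(\dot\ell+\ell'G,\ell')+g\,\overline{\ell'}\}\,m_n\,d\widehat R, \tag{5}
$$

$$
G^+(t)=\int_{[0,t)}\{g-\overline{\dot\ell}-\overline{\ell'}\,G^+\}\,d\widehat R. \tag{6}
$$

With $g=0$, recursion (6) gives the function used by the PPL estimator. Start from that function, and for $i=1,\dots,j-1$ replace $G$ by $G+(G^+-G)/x_i$, where

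$$
x_i=1+(\kappa-1)\sin^2(\pi i/j),\qquad \kappa=\frac{(1+r)^2}{1+2r}.
$$

Then solve (3) and (4) with $f=\dot\ell+\ell'G$, holding $G$ fixed. A consistent estimate of $r$ may be used in $x_i$. For $j=1$ we mean the PPL estimator itself.

## 3. Asymptotic Properties

The true values are $\theta_0$ and $R_0$. We use five conditions.

**(C1)** $X$ takes values in a compact set. For $\theta$ near $\theta_0$ and $u\ge0$, the function $\alpha$ and its derivatives in $(\theta,u)$ up to order three are continuous in $(x,\theta,u)$.

**(C2)** $T$ and $C$ are independent given $X$, $C\le\tau$, and $\Pr(C=\tau\mid X)$ is bounded away from zero.

**(C3)** $R_0$ is strictly increasing and continuously differentiable on $[0,\tau]$, with $R_0(0)=0$.

**(C4)** The efficient information $\mathcal I$ for $\theta$ is nonsingular.

**(C5)** For some $r>0$, almost surely, $u\mapsto b(X,\theta_0,u)$ is nonincreasing with values in $[0,r]$.

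Functions without arguments are now evaluated at $\{X,\theta_0,R_0(t)\}$. Let $\mathcal H$ be the Hilbert space of functions $k(t,X)$ with

$$
\langle k_1,k_2\rangle=E\int_0^\tau k_1k_2\,dN .
$$

For vectors, $\langle k_1,k_2\rangle$ is the matrix of inner products. With $M$ the true counting process martingale, $\int k\,dM$ has variance $\|k\|^2$. Define the bounded operator

$$
(Bk)(t,X)=k(t,X)+\ell'\int_0^tk(s,X)\,dR_0(s).
$$

The score for $\theta$ is $\int\dot\ell\,dM$. The score for the perturbation $dR=(1+\epsilon h)\,dR_0$ is $\int Bh\,dM$. Accordingly, let

$$
\mathcal N=\{Bh: h\in\mathcal H\text{ depends on }t\text{ only}\},\qquad \mathcal T=\operatorname{span}(\dot\ell)+\mathcal N .
$$

Condition (C4) says that no nontrivial combination of the components of $\dot\ell$ lies in $\mathcal N$. The following inequality is the source of all our bounds.

**Lemma 1.** *Under (C1)–(C3) and (C5), every $k\in\mathcal H$ satisfies*

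$$
\|k\|^2+(1+2r)\|Bk\|^2\le2(1+r)\langle k,Bk\rangle .
$$

*In particular, $\langle k,Bk\rangle\ge\kappa^{-1/2}\|k\|\,\|Bk\|$.*

We consider nonconstant targets $\chi=c^T\theta+\int_0^\tau q\,dR$, where $q$ has bounded variation. By the delta method these cover conditional survival probabilities and hazard ratios at fixed times. The *efficiency* of an estimator of $\chi$ is the semiparametric variance bound (Bickel et al., 1993) divided by its asymptotic variance. In the next statement, $f$ denotes the limit in probability of the weight in (4).

**Theorem 1.** *Assume (C1)–(C4), and take any estimator of Section 2. There is a unique vector function $g_0(t)$ such that $k_0=f+wg_0$ is orthogonal to $\mathcal N$. Suppose that $A=\langle k_0,\dot\ell\rangle$ is nonsingular. Then the equations have a consistent root with probability tending to one. Every consistent root satisfies*

$$
\sqrt n(\widehat\chi-\chi)=n^{-1/2}\sum_{i=1}^n\int_0^\tau k(t,X_i)\,dM_i(t)+o_p(1)
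$$

*for a function of the form $k=a^Tf+wg(t)$. The efficiency is $\|\Pi k\|^2/\|k\|^2$, where $\Pi$ is the orthogonal projection on $\mathcal T$.*

*Remark 1.* Theorem 1 is preparatory. Versions for particular weights appear in the papers that introduced the estimators and in Dabrowska (2006). We prove it in a common form for completeness. From now on, an estimator means a consistent root.

Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$, so that $\mathsf T_1(z)=z$ and $\mathsf T_2(z)=2z^2-1$. Set

$$
\mathcal E_l(r)=1-\frac1{\mathsf T_l(1+1/r)^2}.
$$

Note that $\mathcal E_1(r)=1/\kappa$. Our main result is as follows.

**Theorem 2.** *Under (C1)–(C5), the matrix $A$ is nonsingular for the moment, PPL and $j$-pass estimators. Moreover:*

*(a) The moment estimator has efficiency at least $\mathcal E_1(r)$ for every $\chi$.*

*(b) The PPL estimator has efficiency at least $\mathcal E_2(r)$ for every $c^T\theta$, and at least $\mathcal E_1(r)$ for every $\chi$.*

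*(c) The $j$-pass estimator has efficiency at least $\mathcal E_{2j}(r)$ for every $c^T\theta$.*

*(d) If $\ell'$ does not depend on $X$ at the true parameter, the PPL estimator is fully efficient. This is the case in model (1) when $\beta_0=\gamma_0$.*

*Remark 2.* The proof shows that the PPL estimator stands to an efficient estimator as ordinary least squares stands to generalized least squares. The role of the error covariance is played by an operator $\Omega$, which reflects the error of the forward recursion. This operator depends on the whole design, but Lemma 1 confines its spectrum to $[1,\kappa]$. Under proportional odds the interval is $[1,4/3]$.

*Remark 3.* An efficient estimator is asymptotically uncorrelated with its difference from the PPL estimator. For $r=1$, the asymptotic standard deviation of that difference is therefore at most $48^{-1/2}<0.145$ standard errors of the efficient estimator, for every $c^T\theta$.

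The next theorem shows that the constants are exact.

**Theorem 3.** *Fix $r>0$ and consider the model $1/\alpha=e^{-\beta^Tx}+ru$, which is proportional odds when $r=1$. Take the infimum of the efficiency for a single regression coefficient over all parameters and designs satisfying (C1)–(C4). This infimum is $\mathcal E_1(r)$ for the moment estimator, $\mathcal E_2(r)$ for the PPL estimator, and $\mathcal E_{2j}(r)$ for the $j$-pass estimator with $j$ odd. Designs with at most two covariates and no censoring before $\tau$ suffice.*

Finally, we settle the question about the pseudo score raised by Diao et al. (2012).

**Theorem 4.** *In model (1), let $X$ be $0$ or $1$ with equal probabilities, $R_0(t)=e^t-1$, $C=\tau=1$, and $\beta_0=\gamma_0=\log\eta$ with $\eta>1$. Both $\beta$ and $\gamma$ are estimated. Then the pseudo score estimator is not efficient. As $\eta\to\infty$, its efficiency for $c^T\theta$ tends to zero uniformly in $c\ne0$.*

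In this example (C5) holds with $r=1$ for every $\eta$, and the PPL estimator is fully efficient.

## 4. Numerical Illustrations

Table 2 evaluates the bounds of Theorem 2. No simulation is involved.

**Table 2.** Guaranteed efficiency for regression parameters, rounded down.

| $r$ | Moment | PPL | 2-pass | 3-pass |
|---|---|---|---|---|
| 1/4 | 0.9600 | 0.9995 | 0.9999 | 0.9999 |
| 1/2 | 0.8888 | 0.9965 | 0.9999 | 0.9999 |
| 1 | 0.7500 | 0.9795 | 0.9998 | 0.9999 |
| 2 | 0.5555 | 0.9183 | 0.9981 | 0.9999 |
| 4 | 0.3600 | 0.7785 | 0.9844 | 0.9990 |

Diao et al. (2012) compared the NPMLE with the pseudo score using $X=\pm0.5$ and $|\gamma|\le0.5$. There $r\le e^{0.25}$, so the PPL estimator has asymptotic efficiency above $0.96$ in all their two-sample settings.

For a gastric cancer trial with crossing survival curves, they used the same coding and obtained $\widehat\gamma=-1.59$. At this value $r=2.21$. The guarantees are $0.903$ for the PPL estimator and $0.997$ for the 2-pass estimator. Computing them requires neither the short-term effect nor the censoring distribution.

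## 5. Discussion

For the models of Table 1, the efficiency gained by maximizing over the whole baseline is bounded by a function of one number. In model (1) that number is the reciprocal of the smallest long-term hazard ratio, and in the frailty models it is the frailty variance. For $r\le1$ the PPL estimator leaves about two percent at most to be gained on the regression parameters. For any $r$, the bound on the loss decreases geometrically with the number of passes.

These statements concern asymptotic variances of consistent roots. They do not compare the estimators in small samples. Sharpness is proved for the logarithmic family, so a particular model or a restricted class of designs may admit a better constant. We have not proved sharpness for even $j$.

Time-dependent covariates, including the version of (1) studied by Diao et al. (2012), are not covered. Nor are shared frailties for family data. There the frailty of the survivors is revised upward at each failure in the family, and the proof of Lemma 1 does not apply. Whether a guarantee depending only on the frailty variance and the family size exists remains open.

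## APPENDIX

Let $P$ be the orthogonal projection of $\mathcal H$ on the functions of time, and let $Q=I-P$. Explicitly,

$$
Pk(t)=E\{I(Y\ge t)\alpha k\}/m(t),\qquad m(t)=E\{I(Y\ge t)\alpha\}.
$$

The function $m$ is bounded and bounded away from zero. On $P\mathcal H$, the operator $PB$ is the identity plus a Volterra operator with bounded kernel, so it is boundedly invertible. Define $K=QB(PB)^{-1}$, which maps $P\mathcal H$ into $Q\mathcal H$. Then $\mathcal N$ is closed, and

$$
\mathcal N=\{g+Kg:g\in P\mathcal H\},\qquad \mathcal N^\perp=\{v-K^*v:v\in Q\mathcal H\}. \tag{A.1}
$$

We write $\mathbb P_n$ for the empirical mean.

### A.1. Proof of Lemma 1

Fix $X$ and put $y(t)=\alpha\int_0^tk\,dR_0$. Since $d\alpha=\alpha\ell'\,dR_0$ and $\ell'=-b\alpha$,

$$
dy=(Bk)\,\alpha\,dR_0,\qquad k-Bk=by .
$$

The intensity of $N$ is $I(Y\ge t)\alpha\,dR_0$. Therefore

$$
2\langle Bk,k-Bk\rangle=E\int_0^Yb\,d(y^2)=E\Big\{b(Y)y(Y)^2-\int_0^Yy^2\,db\Big\}.
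$$

By (C5), $db\le0$ and $b\ge b^2/r$. The right side is thus at least

$$
r^{-1}E\{\Delta\,b(Y)^2y(Y)^2\}=r^{-1}\|k-Bk\|^2 .
$$

Expanding both sides gives the first inequality. The second follows from the inequality of arithmetic and geometric means. ∎

The integration by parts used here is the one behind the equality of Fisher information on the density and hazard scales (Efron and Johnstone, 1990).

### A.2. Proof of Theorem 1

Let $\theta_n$ be any random sequence tending to $\theta_0$ in probability. Put $R_n=\widehat R_{\theta_n}$, $\delta=\theta_n-\theta_0$ and $D=R_n-R_0$.

*Step 1: consistency of the recursion.* Equation (3) reads

$$
R_n(t)=\frac1n\sum_i\int_0^ta_i\{s,\theta_n,R_n(s-)\}\,dN_i(s),\qquad
a_i(s,\theta,u)=\frac{w(X_i,\theta,u)}{\mathbb P_n\{I(Y\ge s)(w\alpha)(X,\theta,u)\}} .
$$

With probability tending to one, a fixed positive fraction of the sample is at risk at $\tau$. The $a_i$ are then uniformly bounded and Lipschitz in $(\theta,u)$, for $\theta$ near $\theta_0$ and $u\le R_0(\tau)+1$. With $(\theta_0,R_0)$ in place of $(\theta_n,R_n)$, the right side converges uniformly to $R_0$ by the Glivenko–Cantelli theorem.

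Apply Gronwall's inequality up to the first time $R_n$ exceeds $R_0(\tau)+1$. It shows that $\|D\|_\infty\to0$ in probability, and that with probability tending to one there is no such time. The jumps of $R_n$ are uniformly $O_p(1/n)$.

*Step 2: linearization.* Let $F(x,\theta,u)$ be continuous, with two continuous derivatives in $(\theta,u)$. Set

$$
\Psi_F(t)=\frac1n\sum_i\int_0^tF_i\,dM_i(s;\theta_n,R_n),\qquad \Gamma(x,\theta,u)=\int_0^u(F\alpha)(x,\theta,v)\,dv .
$$

By the bound on the jumps, uniformly in $t$,

$$
\Psi_F(t)=\mathbb P_n\big[N(t)F\{X,\theta_n,R_n(Y)\}-\Gamma\{X,\theta_n,R_n(t\wedge Y)\}\big]+O_p(1/n).
$$

Let $t$, $\theta$ and a uniformly bounded monotone $R$ vary. The functions in brackets then form a class with bracketing entropy $O(1/\epsilon)$, which is Donsker (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.5.6). At $(\theta_0,R_0)$ the function equals $\int_0^tF\,dM$.

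Use asymptotic equicontinuity for the centered part and Taylor's formula for the mean. After an integration by parts, the terms containing derivatives of $F$ cancel. This gives

$$
\Psi_F(t)=\mathbb P_n\int_0^tF\,dM-E\int_0^tI(Y\ge s)F\alpha\,\{dD+(\dot\ell^T\delta+\ell'D)\,dR_0\}+\rho_n(t). \tag{A.2}
$$

The expectation holds $\delta$ and $D$ fixed, and $\|\rho_n\|_\infty=o_p(n^{-1/2})+O_p(|\delta|^2+\|D\|_\infty^2)$.

For a right-continuous $Z$ of bounded variation with $Z(0)=0$,

$$
\Big|\int g\,dZ\Big|\le2\{\|g\|_\infty+\operatorname{TV}(g)\}\|Z\|_\infty, \tag{A.3}
$$

where TV is total variation. Hence (A.2) extends to sums of weights $g(s)F$, with $g$ deterministic and of bounded variation. By (3), its left side is zero for every weight $g(s)w$.

Choose $g(s)=1/E\{I(Y\ge s)w\alpha\}$. The term in $dD$ becomes $D(t)$, and Gronwall's inequality gives $\|D\|_\infty=O_p(n^{-1/2}+|\delta|)$. Thus $\|\rho_n\|_\infty=o_p(n^{-1/2}+|\delta|)$.

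*Step 3: estimated weights.* The coefficients of the linear equations (5) and (6) converge uniformly to functions of bounded variation. By (A.3), the solutions of the limiting equations satisfy the empirical ones up to a uniform $o_p(1)$. Gronwall's inequality and induction over the passes show that the estimated function $G_n$ converges uniformly to a deterministic $G$. Equation (6) also gives $\operatorname{TV}(G_n)=O_p(1)$. We apply this first to the PPL estimator, whose matrix $A$ is nonsingular by (C4) (see A.3), and then to $j\ge2$.

We claim that

$$
\int(G_n-G)\,d\Psi_{\ell'}=o_p(n^{-1/2}+|\delta|).
$$

Since $w=1$ for these estimators, we may replace $\ell'$ by $Q\ell'$. This removes the term in $dD$ from (A.2), and three terms remain.

- The remainder $\rho_n$ is handled by (A.3).
- The expectation has total variation $O_p(n^{-1/2}+|\delta|)$, and $\|G_n-G\|_\infty=o_p(1)$.
- The martingale term, multiplied by $\sqrt n$, converges weakly to a continuous process. Approximate it uniformly by its linear interpolant on a fine grid. Apply (A.3) to the error and the uniform convergence of $G_n$ to the interpolant.

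This proves the claim, so $G_n$ may be replaced by $G$ in (4).

*Step 4: conclusion.* For a weight $k$, define

$$
k^\sharp(s)=E\{I(Y\ge s)k\alpha\}+\int_s^\tau E\{I(Y\ge t)k\alpha\ell'\}\,dR_0(t).
$$

Fubini's theorem gives $\langle k,Bh\rangle=\int k^\sharp h\,dR_0$ for functions $h$ of time. It also turns (A.2) into

$$
\Psi_k(\tau)=\mathbb P_n\int k\,dM-\langle k,\dot\ell\rangle\delta-\int k^\sharp\,dD+o_p(n^{-1/2}+|\delta|). \tag{A.4}
$$

For $q$ of bounded variation, $(wg)^\sharp=q$ is a backward Volterra equation. It has a unique solution $g$, which has bounded variation. Taking $q=-f^\sharp$ defines $g_0$ and gives $k_0^\sharp=0$.

By (3) and (A.4), the left side of (4), divided by $n$, equals

$$
\mathbb P_n\int k_0\,dM-A\delta+o_p(n^{-1/2}+|\delta|).
$$

Since $\theta_n$ was arbitrary, this holds uniformly on $|\delta|\le n^{-1/3}$. Brouwer's theorem gives a root in that ball with probability tending to one. The same expansion shows that every consistent root has $\delta=O_p(n^{-1/2})$.

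Given $\chi$, solve $(wg)^\sharp=q$. Choose $a$ so that $k=wg+a^Tk_0$ satisfies $\langle k,\dot\ell\rangle=c^T$. At a root, $\Psi_k(\tau)=o_p(n^{-1/2})$, and (A.4) is the asserted expansion.

Finally, $\langle k,v^T\dot\ell+Bh\rangle=c^Tv+\int qh\,dR_0$ for all $v$ and $h$. Scores for the laws of covariates and censoring are orthogonal to integrals with respect to $M$. Thus $\int k\,dM$ is a gradient of $\chi$, and $\int\Pi k\,dM$ is the canonical gradient. ∎

### A.3. Proof of Theorem 2

*Part (a).* Let $y=\int_0^t\dot\ell\,\alpha\,dR_0$, so that the moment weight is $f=\dot\ell+by$. Since $d(y/\alpha)=f\,dR_0$, we have $Bf=f-by=\dot\ell$. Hence $Bk\in\mathcal T$ for every $k=a^Tf+g(t)$. Lemma 1 gives $\|\Pi k\|^2\ge\|k\|^2/\kappa$, which is the claimed bound.

To see that $A$ is nonsingular, suppose $a^TA=0$. Then $k=a^Tk_0$ is orthogonal to $\mathcal T$, so $k=0$ by the bound just proved. It follows that $0=Bk\in a^T\dot\ell+\mathcal N$, and (C4) gives $a=0$.

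*Reduction to least squares.* Let $\phi=Q\dot\ell-KP\dot\ell$. By (A.1), this is the unique element of $\dot\ell+\mathcal N$ with $P\phi=0$. The limit of (6) with $g=0$ says that $h=dG/dR_0$ satisfies $P(\dot\ell+Bh)=0$. The PPL weight therefore has $Qf=\phi$.

Put $\Omega=I+KK^*$ on $Q\mathcal H$. For any estimator with $w=1$, write $v=Qf$. By (A.1), $k_0=v-K^*v$ and $A=\langle v,\phi\rangle$. For the PPL estimator, $A=\langle\phi,\phi\rangle$ is positive definite by (C4).

The projection of $\dot\ell$ on $\mathcal N^\perp$ is $(I-K^*)\Omega^{-1}\phi$, as one checks from the normal equations. Thus the asymptotic variance of $\widehat\theta$ and the efficient information are

$$
V=\langle v,\phi\rangle^{-1}\langle v,\Omega v\rangle\langle\phi,v\rangle^{-1},\qquad \mathcal I=\langle\phi,\Omega^{-1}\phi\rangle. \tag{A.5}
$$

For a function $h$ of time, Lemma 1 gives

$$
\|h\|\,\|PBh\|\ge\langle h,Bh\rangle\ge\kappa^{-1/2}\|h\|\,\|Bh\| .
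$$

Hence $\|QBh\|^2\le(\kappa-1)\|PBh\|^2$. In other words,

$$
\|K\|^2\le\kappa-1,\qquad I\le\Omega\le\kappa I. \tag{A.6}
$$

*Part (c) and the first claim of (b).* The limit of (5) says that $(v+g)^\sharp=0$, so $g=-K^*v$. The limit of (6) says that $h=dG^+/dR_0$ satisfies $P(\dot\ell+Bh)=g$. The centered weight belonging to $G^+$ is therefore

$$
Q\dot\ell+K(g-P\dot\ell)=\phi-KK^*v .
$$

So the $i$th update replaces $v$ by $v+(\phi-\Omega v)/x_i$. Starting from $v=\phi$, we end with $v=p(\Omega)\phi$, where

$$
1-xp(x)=\prod_{i=0}^{j-1}(1-x/x_i),\qquad x_0=1 .
$$

This is a form of Chebyshev iteration (Young, 1954). Let $z(x)=(\kappa+1-2x)/(\kappa-1)$. The numbers $z(x_i)=\cos(2\pi i/j)$ are the roots of $\mathsf T_j-1$, with multiplicity. Also $z(0)=\mathsf T_2(1+1/r)$ and $\mathsf T_j\circ\mathsf T_2=\mathsf T_{2j}$. With $\varepsilon=1/\mathsf T_{2j}(1+1/r)$, it follows that

$$
(1-\varepsilon)\,xp(x)=1-\varepsilon\,\mathsf T_j\{z(x)\}\in[1-\varepsilon,1+\varepsilon]\qquad(1\le x\le\kappa). \tag{A.7}
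$$

In particular $p(\Omega)$ is positive definite, so $A$ is nonsingular.

Set $W=(1-\varepsilon)\Omega p(\Omega)$ and $\tilde\phi=\{(1-\varepsilon)p(\Omega)\}^{1/2}\phi$. After a linear change of parameter, the components of $\tilde\phi$ are orthonormal. Then (A.5) becomes

$$
V=\langle\tilde\phi,W\tilde\phi\rangle,\qquad \mathcal I=\langle\tilde\phi,W^{-1}\tilde\phi\rangle .
$$

By (A.6) and (A.7), $W+(1-\varepsilon^2)W^{-1}\le2I$. Consequently

$$
V\le2I-(1-\varepsilon^2)\mathcal I\le\{(1-\varepsilon^2)\mathcal I\}^{-1}.
$$

This last step is the matrix Kantorovich inequality (Marshall and Olkin, 1990). It proves (c), and $j=1$ gives the first claim of (b).

*The second claim of (b), and (d).* For the PPL estimator, $k=a^T\phi+g(t)$. The two terms are orthogonal, and the first lies in $\mathcal T$. Since $Bg\in\mathcal T$, Lemma 1 gives

$$
\|k-\Pi k\|^2=\|g-\Pi g\|^2\le(1-1/\kappa)\|g\|^2\le(1-1/\kappa)\|k\|^2 .
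$$

If $\ell'$ does not depend on $X$, then $K=0$ and $\mathcal N=P\mathcal H$, so $k\in\mathcal T$. ∎

### A.4. Proof of Theorem 3

The lower bounds are in Theorem 2, so it remains to construct designs. Put $a=1/r$, and define

$$
\zeta=\log\{rR_0(T)\},\qquad \epsilon=\zeta+\beta_0^TX,\qquad s=1/(1+e^\epsilon).
$$

Then $s$ is independent of $X$ and has the $\operatorname{Beta}(a,1)$ law. With $\bar s=Es$,

$$
Es^l=\frac a{a+l},\qquad \frac{Es^2}{\bar s^2}=\kappa .
$$

We regard elements of $\mathcal H$ as functions of $(T,X)$ on $\{\Delta=1\}$. We have $\dot\ell=sX$. For a polynomial $\omega$, the choice $h=\omega(\zeta)+\omega'(\zeta)$ gives $\int_0^Th\,dR_0=R_0(T)\omega(\zeta)$. Hence

$$
\omega'(\zeta)+s\,\omega(\zeta)\in\mathcal N. \tag{A.8}
$$

*The moment estimator.* Take one binary covariate, $\beta_0=0$ and $C=\tau$. Then $K=0$, $\phi=s(X-EX)$ and $Qf=X-EX$. By (A.5), the efficiency is $\{E(\Delta s)\}^2/\{E(\Delta)E(\Delta s^2)\}$. It tends to $1/\kappa=\mathcal E_1(r)$ as $R_0(\tau)\to\infty$.

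*The $j$-pass estimator, $j$ odd.* We arrange for $\phi$ to be split between the two ends of the spectrum of $\Omega$.

*Step 1: the design.* Let $U$ be uniform on $[-L,L]$, and let $Z=\pm1$ be an independent fair sign. Take

$$
X=\big(U,\ U^2/(2L)+\sigma Z\big),\qquad \beta_0=(1,0),\qquad C=\tau,\qquad rR_0(\tau)=e^{2L}.
$$

The constant $\sigma$ is chosen below. Let $L\to\infty$, so that $\Pr(\Delta=1)\to1$. For elements of $\mathcal H$, $o(1)$ refers to the norm.

Put $\xi=-\zeta/L=(U-\epsilon)/L$, which is a function of time. The pair $(\xi,\epsilon)$ converges in law, with all moments, to an independent pair with $\xi$ uniform on $[-1,1]$.

Given $\zeta$, the law of $\epsilon$ is its marginal law conditioned on $[-L(1+\xi),L(1-\xi)]$. Therefore $PF(\epsilon)\to EF(\epsilon)$ in probability for every $F$ of polynomial growth. By Jensen's inequality, the convergence also holds in every finite moment.

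*Step 2: the vector $\phi$.* Let $z=s(\epsilon-c)+1$, with $c$ chosen so that $Ez=0$. Apply (A.8) with $\omega=c-\zeta$ and with $\omega=\zeta^2/(2L)-c\zeta/L$. Modulo $\mathcal N$, this gives

$$
\dot\ell_1\equiv z,\qquad \dot\ell_2\equiv\xi z+\sigma sZ+(s\epsilon^2/2+c)/L .
$$

The operator $Q-KP$ vanishes on $\mathcal N$ and is bounded uniformly in $L$ by (A.6). Applying it yields

$$
\phi_1=z+o(1),\qquad \phi_2=\xi z+\sigma sZ+o(1).
$$

Under the law of $\epsilon$, write $z=z_1+z_0$, where $z_1$ is a multiple of $s-\bar s$ and $z_0$ is orthogonal to $1$ and $s$. Let $\psi$ be the digamma function. Under the law tilted by $s^l$, the variable $\epsilon$ has mean $\psi(1)-\psi(a+l)$ and variance $\psi'(1)+\psi'(a+l)$. These formulas give

$$
c=\psi(1)-\psi(a+1)+\frac{a+1}a,\qquad E(zs)=-\frac1{a+2},
$$

and then

$$
Ez_1^2=\kappa,\qquad Ez_0^2=\frac a{a+2}\Big\{\frac{\pi^2}6-1+\psi'(a+1)\Big\}<1. \tag{A.9}
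$$

The inequality uses $\psi'(a+1)\le1/a$.

*Step 3: approximate eigenvectors.* Let $l\in\{0,1\}$. By (A.8), $s\xi^l$ is within $o(1)$ of $\mathcal N$. So $g=\bar s\xi^l$ satisfies $Kg=(s-\bar s)\xi^l+o(1)$, and hence

$$
\|Kg\|^2=(\kappa-1)\|g\|^2+o(1).
$$

Since $0\le K^*K\le(\kappa-1)I$, this forces $K^*Kg=(\kappa-1)g+o(1)$. Applying $K$ gives $(\Omega-\kappa I)Q(\xi^lz_1)=o(1)$.

Next, every element of the range of $K$ is $s-Ps$ times a function of time. The projection of $\xi^lz_0$ on such functions has squared norm

$$
E\Big[\Delta\,\xi^{2l}\,\frac{\operatorname{cov}(z_0,s\mid\zeta)^2}{\operatorname{var}(s\mid\zeta)}\Big].
$$

By Step 1 the integrand tends to zero in probability. It is bounded by $\xi^{2l}E(z_0^2\mid\zeta)$, which is uniformly integrable. Hence $(\Omega-I)Q(\xi^lz_0)=o(1)$. Finally, $\Omega(sZ)=sZ$, because $Z$ is centered and independent of $(U,T)$.

*Step 4: the limiting efficiency.* Let $F$ be a polynomial or the function $1/x$. Steps 2 and 3 show that

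$$
\langle\phi,F(\Omega)\phi\rangle\longrightarrow\operatorname{diag}\Big(\kappa F(\kappa)+Ez_0^2\,F(1),\ \tfrac13\{\kappa F(\kappa)+\mu F(1)\}\Big),
$$

where $\mu=Ez_0^2+3\sigma^2Es^2$. In particular, (C4) holds for large $L$.

With $\varepsilon$ as in (A.7), the bound (A.9) allows us to choose $\sigma$ so that $\mu=(1+\varepsilon)/(1-\varepsilon)$. For odd $j$, (A.7) gives $p(1)=1$ and $\kappa p(\kappa)=\mu$. The second diagonal entries of $A$, $\langle v,\Omega v\rangle$ and $\mathcal I$ therefore tend to

$$
\frac{2\mu}3,\qquad \frac{\mu(1+\mu)}3,\qquad \frac{1+\mu}3 .
$$

By (A.5), the efficiency for $\beta_2$ tends to $4\mu/(1+\mu)^2=1-\varepsilon^2=\mathcal E_{2j}(r)$. ∎

### A.5. Proof of Theorem 4

Here $\alpha=\eta^Xe^{-t}$ and $\ell'=-e^{-t}$, so $\mathcal N=P\mathcal H$. Also $\dot\ell=X(e^{-t},1-e^{-t})^T$. Put $x=(\eta-1)t$ and

$$
\pi(t)=PX=\frac{\eta e^{-x}}{1+\eta e^{-x}},\qquad W(t)=\frac{1+\eta e^{-x}}{1+e^{-x}} .
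$$

With $w=1/\alpha$,

$$
k_0=\dot\ell-w\,\frac{P\dot\ell}{Pw}=W\,(X-\pi)\,(e^{-t},1-e^{-t})^T .
$$

The efficient score has the same integrand without the factor $W$. Hence (C4) holds and $A$ is positive definite.

Let $\mathcal Q=\operatorname{span}(1,e^{-t})$. For a function $g$ of time, $\|(X-\pi)g\|^2=\frac12\int_0^1g^2e^{-t}\pi\,dt$. Let $\nu$ be the probability measure on $0\le x\le\eta-1$ with density $e^{-t}\pi/Z_\eta$, where $Z_\eta$ normalizes it.

By Theorem 1, the efficiencies for the targets $c^T\theta$ are the squared cosines in $L^2(\nu)$ between $Wq$ and $\mathcal Q$, as $q$ ranges over the nonzero elements of $\mathcal Q$.

As a function of $t$ on the real line, $W$ is analytic, bounded and nonconstant. It therefore does not agree on $[0,1]$ with an element of $\mathcal Q$. Taking $q=1$ proves inefficiency.

Now let $L=\log\eta\to\infty$. Since $\pi=1/(1+e^{x-L})$, we have $Z_\eta/L\to1$, and under $\nu$ the variable $x/L$ converges with all moments to the uniform law on $[0,1]$.

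The space $\mathcal Q$ is spanned by $1$ and $\tilde x=(\eta-1)(1-e^{-t})$, and $x(1-t/2)\le\tilde x\le x$. So $\tilde x/L$ has the same limit. It follows that $\|\tilde q\|_4\le c_1\|\tilde q\|_2$ for all $\tilde q\in\mathcal Q$ and all large $\eta$, with norms taken under $\nu$.

Write $q=q_0+q_1\tilde x$ with $q_0^2+q_1^2=1$. Since $W\pi\le\eta e^{-x}$, we have $\|Wq\|_1\le2\eta/Z_\eta$. On $0\le x\le1$ we have $W\ge\eta/(2e)$, while $e^{-t}\pi\to1$ and $\tilde x\to x$ uniformly. Hence $\|Wq\|_2^2\ge c_2\eta^2/Z_\eta$ for a constant $c_2>0$.

Thus $\|Wq\|_1/\|Wq\|_2=O(L^{-1/2})$, uniformly in $q$. By Hölder's inequality, for every $\tilde q\in\mathcal Q$,

$$
\Big|\int Wq\,\tilde q\,d\nu\Big|\le\|Wq\|_1^{1/2}\|Wq\|_2^{1/2}\|\tilde q\|_4=O(L^{-1/4})\,\|Wq\|_2\,\|\tilde q\|_2 .
$$

All the cosines therefore tend to zero uniformly. ∎
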